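# Risk Sensitive Control with Stationary Policies: One Parameter Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing the risk of the total cost in a Markov decision problem generally requires memory. Neuneier and Mihatsch proposed to do without it, by tuning $Q$-learning with one parameter between the expected and the worst case. We determine which horizon-free guarantees any such method can give.

First, replacing the average in $Q$-learning by a power mean yields a stationary policy whose discounted cost $G$ satisfies
$$(E\,G^{1/\theta})^\theta\le\int_0^\infty P(G'>x)^\theta\,dx$$
for the cost $G'$ of every history dependent policy, from every state. Second, this family is complete. Suppose that deterministic stationary policies can always keep one law invariant coherent risk measure within a constant factor of the optimum of another, from every state. Then power mean $Q$-learning with one fixed $\theta\in[0,1]$ also does so, possibly with another constant. Third, when the two measures coincide we find the best factor exactly. It is finite only for measures equivalent to the expectation or to the worst case, and this remains true if randomization is allowed.

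## 1 WHAT CAN BE PROMISED WITHOUT MEMORY

An investor who fears large losses cares about the distribution of the total cost. Policies that are optimal for such a criterion usually depend on the elapsed time and on the cost incurred so far. They are computed on an enlarged state space, as in Bäuerle & Ott (2011) for conditional value at risk (CVaR) and Bäuerle & Rieder (2014) for general utilities.

Neuneier & Mihatsch (1999) wanted something simpler: a model-free algorithm on the original states that produces a stationary policy and has a single risk parameter $\kappa$. Their rule gives extra weight to unfavorable temporal differences (see also Mihatsch & Neuneier, 2002). They bounded its performance against the expected and the worst case optimum, and left the relation to utility theory for later work.

The rule is now understood as optimizing a recursive preference (Beggs, 2022), and recursive risk objectives have a general theory (Ruszczyński, 2010; Bäuerle & Glauner, 2022). These objectives are not functions of the distribution of the total cost, however. The investor's question remains: what can a stationary policy guarantee about that distribution, compared with the best policy that has memory?

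The closest results concern exact dynamic programming or a fixed horizon. Kupper & Schachermayer (2009) show that law invariant, time consistent risk measures are entropic, which leaves the mean and the worst case as the coherent ones. Marthe, Garivier & Vernade (2023) reach a related conclusion for exact optimization in finite horizon problems. Iancu, Petrik & Subramanian (2015) introduce multiplicative approximation of a static risk measure by nested coherent ones. Their factors depend on the scenario tree and are in general NP-hard to compute.

We allow approximation, require constants independent of the problem and the discount factor, and put no restriction on how the stationary policy is found. The answer is that one continuous parameter suffices, provided surprises are weighted by their relative size instead of their sign. Section 2 gives the algorithm and section 3 the results. Section 4 constructs the test problems behind the converse statements, which are proved in section 5.

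## 2 POWER MEAN Q-LEARNING

We consider Markov decision problems (MDPs) with finitely many states and actions, transition probabilities $p_{ij}(u)$, costs $g_i(u)\ge0$ and discount factor $0<\gamma<1$. Rewards become costs on subtracting them from their maximum. A *policy* may use the whole history and may randomize. The set of deterministic stationary policies is $\Pi$. The cost of a policy $\pi$ from state $i$ is
$$G_i^\pi=\sum_{k\ge0}\gamma^k g_{i_k}(u_k),\qquad i_0=i .$$

A *criterion* is a functional $\rho$ on the bounded nonnegative random variables of an atomless probability space. We require it to be law invariant, monotone, positively homogeneous and subadditive, with $EX\le\rho(X)\le\operatorname{ess\,sup}X$. Every law invariant coherent risk measure is a criterion, and so is every $L^q$ norm.

Criteria respect stochastic order and are 1-Lipschitz in the supremum norm. Inequalities between them therefore need only be checked on *simple* variables, those with finitely many values.

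The *profile* of $\rho$ is $\varphi(t)=\rho(1_A)$, where $P(A)=t$. It is nondecreasing, satisfies $t\le\varphi(t)\le1$, and gives the bounds
$$\sup_{x>0}x\,\varphi(P(X\ge x))\le\rho(X)\le\int_0^\infty\varphi(P(X>x))\,dx. \tag{1}$$
These follow from $x1_{\{X\ge x\}}\le X\le\delta+\delta\sum_{k\ge1}1_{\{X>k\delta\}}$ as $\delta\to0$. We write $\lesssim$ for an inequality up to a constant independent of the argument, and $\asymp$ if it holds in both directions.

For $0<\theta\le1$ put $q=1/\theta$ and
$$M_\theta(X)=(EX^q)^{1/q},\qquad H_\theta(X)=\int_0^\infty P(X>x)^\theta\,dx, \tag{2}$$
and let $M_0=H_0=\operatorname{ess\,sup}$. The first is the certainty equivalent of a power disutility. The second is the proportional hazards premium of Wang (1995), a coherent certainty equivalent in the dual utility theory of Yaari (1987). Both are criteria with profile $t^\theta$. We have $M_\theta\le H_\theta$, with equality for $\theta\in\{0,1\}$ and on multiples of indicators.

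Our optimality equation is
$$Q_\theta(i,u)=M_\theta\big(g_i(u)+\gamma V_\theta(j)\big),\qquad V_\theta(j)=\min_{u'}Q_\theta(j,u'), \tag{3}$$
where $j$ is drawn from $p_{i\cdot}(u)$. Let $\sigma_\theta\in\Pi$ be any greedy policy. For $\theta=1$ it minimizes the expected cost, and for $\theta=0$ the worst case cost.

For $\theta>0$, an observed transition $(i,u,j)$ updates a nonnegative table by
$$Q(i,u)^q\leftarrow(1-\alpha)\,Q(i,u)^q+\alpha\Big(g_i(u)+\gamma\min_{u'}Q(j,u')\Big)^q. \tag{4}$$
If $Q>0$ and $d$ is the temporal difference, then to first order in $\alpha$ the entry changes by $\alpha\theta Q\,[(1+d/Q)^q-1]$. For $\theta=0$ one uses the algorithm of Heger (1994).

Equation (3) is a recursive utility of the type studied by Kreps & Porteus (1978) and Epstein & Zin (1989). Rule (4) is a transformed Bellman update in the sense of Pohlen et al. (2018) and van Hasselt et al. (2019). Neither is new, and Lemma 1 and the left inequality in (5) below are routine. The contribution is the right inequality in (5) and the converse theorems.

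## 3 PROPERTIES OF THE POWER MEAN Q-FUNCTION

**Lemma 1 (Contraction and Convergence)** *Equation (3) has a unique nonnegative solution. Let $\theta>0$, and let the stepsizes $\alpha\in[0,1]$ be chosen before the successor is seen. If $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$ at every pair $(i,u)$, then (4) converges to $Q_\theta$ with probability one.*

*Proof.* The right side of (3) is a monotone $\gamma$-contraction in the supremum norm, which gives the first claim.

The iterates of (4) are bounded by the larger of the initial maximum and $\max g/(1-\gamma)$. By the Robbins–Monro theorem, the running averages of $(g_i(u)+\gamma(V_\theta(j)\pm\delta)_+)^q$ with the same stepsizes converge almost surely to their means, for all rational $\delta>0$.

Suppose that eventually $\|Q-Q_\theta\|_\infty\le\delta$. Then $Q(i,u)^q$ lies asymptotically between these two averages, so $\limsup\|Q-Q_\theta\|_\infty\le\gamma\delta$. The limit superior is thus at most $\gamma$ times itself, and it vanishes. ∎

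**Theorem 2 (Comparison with All Policies)** *For every MDP, $\theta\in[0,1]$, state $i$ and policy $\pi$,*
$$M_\theta(G_i^{\sigma_\theta})\le V_\theta(i)\le H_\theta(G_i^\pi). \tag{5}$$

*Proof.* Put $U(i)=M_\theta(G_i^{\sigma_\theta})$. Conditioning on the first successor and using Minkowski's inequality gives $U(i)\le M_\theta(g_i(\sigma_\theta(i))+\gamma U(j))$. The right side is a monotone contraction with fixed point $V_\theta$. Hence $U\le V_\theta$.

For $\theta\in\{0,1\}$ the second inequality is the classical optimality of expected and worst case dynamic programming. Let $0<\theta<1$ and $q^*=1/(1-\theta)$. Run $\pi$, and let $\mathcal F_k$ be the history up to and including $(i_k,u_k)$. Define
$$c_k=\gamma^kg_{i_k}(u_k),\qquad n_k=E[V_\theta(i_{k+1})^q\mid\mathcal F_k]^{1/q},\qquad L_{k+1}=\Big(\frac{V_\theta(i_{k+1})}{n_k}\Big)^{q-1},$$
with $L_{k+1}=1$ if $n_k=0$. Then
$$E[L_{k+1}^{q^*}\mid\mathcal F_k]=1,\qquad E[L_{k+1}V_\theta(i_{k+1})\mid\mathcal F_k]=n_k .$$
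Put $Z_0=1$ and $Z_k=L_1\cdots L_k$. The process $Z_k^{q^*}$ is a nonnegative martingale of mean one, and in particular $EZ_k\le1$.

By (3) and Minkowski's inequality, $V_\theta(i_k)\le g_{i_k}(u_k)+\gamma n_k$. Multiply by $\gamma^kZ_k$, take expectations and sum over $k$. This gives $V_\theta(i)\le E\sum_kZ_kc_k$.

We now index this sum by accumulated cost. The stopping time $\tau(x)=\min\{k:c_0+\dots+c_k>x\}$ is finite exactly when $G_i^\pi>x$. It equals $k$ for $x$ in an interval of length $c_k$. Therefore
$$V_\theta(i)\le\int_0^\infty E[Z_{\tau(x)};\tau(x)<\infty]\,dx .$$
Optional stopping gives $E[Z_{\tau(x)}^{q^*};\tau(x)<\infty]\le1$. By Hölder's inequality the integrand is at most $P(G_i^\pi>x)^\theta$. ∎

The learned value is thus a certificate in two directions. It bounds the risk of the learned policy: for example, the CVaR at every tail probability $a$ is at most $a^{-\theta}V_\theta(i)$. It also bounds from below the premium of every competitor. Neither bound involves the horizon or the number of states.

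To compare (5) with all other possible guarantees, call a pair of criteria $(\rho,\tilde\rho)$ *attainable with constant $C$* if every MDP has some $\sigma\in\Pi$ with
$$\rho(G_i^\sigma)\le C\,\tilde\rho(G_i^\pi)\qquad\text{for all states }i\text{ and all policies }\pi. \tag{6}$$
The policy $\sigma$ may be chosen with full knowledge of the model and unlimited computation. Necessarily $C\ge1$. We denote the two profiles by $\varphi$ and $\tilde\varphi$.

**Theorem 3 (Completeness)** *For any two criteria the following are equivalent.*

1. *The pair $(\rho,\tilde\rho)$ is attainable with some finite constant.*
2. *There are $\theta\in[0,1]$ and a finite constant for which $\sigma_\theta$ satisfies (6) in every MDP.*
3. *There is $\theta\in[0,1]$ with $\rho\lesssim M_\theta$ and $H_\theta\lesssim\tilde\rho$.*

One would prefer to have the same criterion on both sides of (6). The next theorem shows that the two classical policies then cannot be improved on. Put
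$$c(\rho)=\min\Big\{\sup_{0<t\le1}\frac{\varphi(t)}t,\ \sup_{0<t\le1}\frac1{\varphi(t)}\Big\}.$$
By (1), this is finite exactly when $\rho\asymp M_1$ or $\rho\asymp M_0$.

**Theorem 4 (A Single Criterion)**

*(a) The pair $(\rho,\rho)$ is attainable with a finite constant $C$ if and only if $C\ge c(\rho)$. In that case $\sigma_1$ or $\sigma_0$ attains it.*

*(b) If $c(\rho)=\infty$, then for every $C$ there are an MDP, a state $i$ and a policy $\pi$ such that $\rho(G_i^\sigma)>C\rho(G_i^\pi)$ for every randomized stationary $\sigma$.*

For CVaR at tail probability $a$, the best constant is $1/a$, which the risk neutral policy already achieves. For $(1-\lambda)EX+\lambda\operatorname{ess\,sup}X$ with $\lambda>0$, it is $1/\lambda$. For mean plus upper standard semideviation, the coherent form of the Markowitz criterion, it is infinite.

**Theorem 5 (Sharpness)** *Let $0<\theta<1$.*

*(a) For every $\rho$, the best constant for $(\rho,H_\theta)$ is $\sup_{X\ne0}\rho(X)/M_\theta(X)$, and $\sigma_\theta$ achieves it.*

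*(b) The pair $(M_\theta,\tilde\rho)$ is attainable with constant 1 if and only if $\tilde\rho\ge H_\theta$.*

*(c) Let $R\ge1$. If some policy has $M_\theta(G_i^\pi)\le1$ and $G_i^\pi\le R$, then*
$$M_\theta(G_i^{\sigma_\theta})\le(1+\ln R)^{1-\theta}.$$
*Up to a factor depending only on $\theta$, this bound cannot be improved by any choice of randomized stationary policy.*

By (a) and (b), neither end of (5) can be improved at any distribution. By (c), the loss against the optimal expected power disutility is only logarithmic in the range of the costs.

The sign-weighted rule of Neuneier and Mihatsch has no intermediate guarantee of this kind. Fix $0<\kappa<1$ and choose $m$ with $((1-\kappa)/(1+\kappa))^m<1/2$. Offer a choice between a sure cost $1/2$ and a fair random walk on $\{0,\dots,nm\}$ started at $m$. The walk is absorbed at both ends and costs 1 at the top, which it reaches with probability $1/n$.

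The rule gives weight $(1+\kappa)/2$ to the worse of two equally likely successors. It therefore values the walk at no less than the expected cost of a walk with this upward probability. That cost exceeds $1/2$ for $\gamma$ near 1, so the rule pays $1/2$ however large $n$ is. If it satisfies (6), then $\tilde\varphi\ge1/(2C)$, and the benchmark $\tilde\rho$ is equivalent to the worst case.

## 4 THOUGHT EXPERIMENTS: WHEN TO SETTLE A CLAIM

In the following problems, to *terminate* means to enter a free absorbing state. To *settle* at price $x$ means to pay $x$ and terminate.

When (6) is assumed, we may work without discounting. Fix the transitions and costs and let $\gamma\to1$. Since $\Pi$ is finite, one $\sigma$ satisfies (6) along a sequence. The undiscounted cost of the first $N$ steps is at most $\gamma^{-N}G_i^\sigma$. So (6) holds with that cost on the left, for every $N$, and with any bounded undiscounted total cost on the right.

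### 4.1 An exchange rate between probability and cost

The first argument is a cycle argument of the kind used in revealed preference theory (Afriat, 1967).

**Lemma 6** *If $(\rho,\tilde\rho)$ is attainable with constant $C$, there is $\theta\in[0,1]$ such that*
$$\varphi(s)\le C\,(s/t)^\theta\,\tilde\varphi(t)\qquad\text{for all }s,t\in(0,1]. \tag{7}$$

*Proof.* Put $\psi(s,t)=\varphi(s)/(C\tilde\varphi(t))$. We first show that
$$\prod_{k=1}^n\frac{s_k}{t_k}=1\quad\Longrightarrow\quad\prod_{k=1}^n\psi(s_k,t_k)\le1. \tag{8}$$
Suppose not. With indices modulo $n$, choose positive numbers $m_k$ and $x_k$ such that
$$m_{k+1}/m_k=t_k/s_k,\qquad x_{k+1}/x_k<\psi(s_k,t_k).$$
Let $z_k=m_k/s_k=m_{k+1}/t_k$.

The states are the distinct numbers among the $m_k$ and $z_k$. In every state $z$ except the lowest one may wait at no cost. Waiting leads to the next lower state $z'$ with probability $z'/z$ and terminates otherwise. In state $m_k$ one may settle at price $x_k$. The lowest state is one of the $m_k$, so every state has an action.

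Consider the highest state in which $\sigma$ settles, say $m_k$ at price $x_k$. From $z_k$, the policy $\sigma$ pays $x_k$ with probability $s_k$. A competitor can wait until $m_{k+1}$ and pay $x_{k+1}$ with probability $t_k$. Since $x_k\varphi(s_k)>Cx_{k+1}\tilde\varphi(t_k)$, this contradicts (6) and proves (8).

Now take two pairs with ratios $r_1=s_1/t_1>1>r_2=s_2/t_2$ and $\psi$-values $\psi_1,\psi_2$. Apply (8) to $l$ copies of the first pair, $l'=\lceil l\ln r_1/|\ln r_2|\rceil$ copies of the second, and the pair $(1,r_1^lr_2^{l'})$. The last pair has $\psi\ge1/C$, so $\psi_1^l\psi_2^{l'}\le C$. Letting $l\to\infty$ yields
$$\frac{\ln\psi_1}{\ln r_1}\le\frac{\ln\psi_2}{\ln r_2}.$$
Any $\theta$ between the supremum of the left side and the infimum of the right side satisfies (7) for $s\ne t$. The case $s=t$ is (8) with $n=1$.

Finally, (7) gives $s\le Cs^\theta$ and $t^\theta\le C$ for all $s,t$. This forces $0\le\theta\le1$. ∎

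### 4.2 Repeated gambles

**Lemma 7** *Let $(\rho,\tilde\rho)$ be attainable with constant $C$, and let $0<\theta<1$. If $\inf_t\tilde\varphi(t)/t^\theta=0$, then $\rho\le CM_\theta$.*

*Proof.* Otherwise, after scaling, there is a simple $Y$ with $M_\theta(Y)<1$ and $\rho(Y)>C$. Let $y=\max Y$, so that $y>1$.

Use states $(k,v)$ with $k\le N$, starting from $(0,1)$. In $(k,v)$ one may settle at price $v$. If $k<N$, one may instead move at no cost to $(k+1,vY')$, where $Y'$ is a fresh copy of $Y$. If $\sigma$ settles throughout layer $k+1$, then moving on from $(k,v)$ has risk $v\rho(Y)>Cv$, which violates (6). By backward induction, $\sigma$ settles everywhere. It pays 1 from $(0,1)$.

Fix $t\in(0,1]$ and $\delta>0$, and put $x=(2/t)^\theta$. A competitor moves on until $v\ge x$ or $k=N$, and then settles. The process $v^q$ is a supermartingale, so $v$ reaches $x$ with probability at most $t/2$. The product of $N$ copies of $Y$ exceeds $\delta$ with probability at most $(EY^q)^N\delta^{-q}$, which is below $t/2$ for large $N$.

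The competitor therefore pays at most $\delta+xy1_A$ with $P(A)\le t$. By (6),
$$1\le C\big(\delta+2^\theta y\,\tilde\varphi(t)/t^\theta\big).$$
This fails for suitable $\delta$ and $t$. ∎

### 4.3 Paying by instalments

Fix $0<\theta<1$ and put $K_\theta=4/(1-2^{-\theta})$. The *ladder* has levels $d=0,1,\dots$ with prices $v_d=2^{\theta d}$, and two kinds of action.

- A *wait* is free. It leads to level $d+1$ with probability $1/2$ and terminates otherwise.
- A *try* of size $\eta\in(0,1]$ costs $\eta v_d$. It terminates with probability $\eta$ and otherwise stays at level $d$.

A try of size 1 is a settlement. Repeating any try until it succeeds has expected cost $v_d$.

**Lemma 8** *Let $X$ be simple, with at most $n$ positive values and $H_\theta(X)=K_\theta$. There is a fixed finite sequence of waits and at most $n$ tries, ending with a settlement, whose total cost from level 0 is stochastically dominated by $X$.*

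*Proof.* Put $x_{-1}=0$, and for $j\ge0$ let
$$x_j=\max\{x:P(X\ge x)\ge2^{-j}\},\qquad \Delta_j=x_j-x_{j-1}.$$
At most $n$ of the $\Delta_j$ are positive. For $x_{j-1}\le x<x_j$ we have
$$2^{-j}\le P(X>x)\le2^{1-j}. \tag{9}$$
Hence $\sum_j\Delta_j2^{-\theta j}\ge K_\theta/2$.

The plan consists of rounds $j=0,1,\dots$, grouped into phases $r=0,1,\dots$. Round $j$ of phase $r$ is played at level $j-r$. If $\Delta_j\ge v_{j-r}$, settle. Otherwise make a try of size $\eta_j=\Delta_j/v_{j-r}$, omitted if this is zero. If the sizes in the current phase now sum to at least 1, begin a new phase at the same level. If they do not, wait.

A wait is survived with probability $1/2$, and the tries of a completed phase with probability at most $e^{-1}$. So round $j$ is reached with probability at most $2^{-j}$. It costs at most $\Delta_j$. Together with (9), this gives the stochastic domination.

The sizes in each phase sum to less than 2, and $\Delta_j2^{-\theta j}=\eta_j2^{-\theta r}$. If the plan never settled, we would have $\sum_j\Delta_j2^{-\theta j}<2\sum_r2^{-\theta r}=K_\theta/2$, a contradiction. ∎

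A policy in $\Pi$ cannot follow this plan, because it must repeat a failed try.

**Lemma 9** *Let $(\rho,\tilde\rho)$ be attainable with constant $C$, and let $0<\theta<1$. If $\sup_t\varphi(t)/t^\theta=\infty$, then $H_\theta\le K_\theta C\tilde\rho$.*

*Proof.* Otherwise there is a simple $X$ with $H_\theta(X)=K_\theta$ and $C\tilde\rho(X)<1$. Let its plan contain $D$ waits, and let $\eta_*$ be its smallest size. Take the ladder with levels $0,\dots,N$, where $N>D$. Allow the sizes of the plan at every level, and forbid waiting at level $N$.

From a level $d\le N-D$, the plan has cost dominated by $v_dX$. If $\sigma$ tried at that level, its expected cost would be $v_d>C\tilde\rho(v_dX)$. Since $\rho$ dominates the mean, this violates (6). So $\sigma$ waits at all these levels.

From level 0 it therefore pays at least $\eta_*v_{N-D}$ with probability at least $2^{-N}$. Comparison with settling at once gives
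$$\eta_*2^{\theta(N-D)}\varphi(2^{-N})\le C\qquad\text{for all }N>D.$$
As $\varphi$ is monotone, $\varphi(t)/t^\theta$ is bounded, contrary to the hypothesis. ∎

### 4.4 Why tossing coins does not help

A randomized policy can imitate "try once and leave" by tossing a coin. We prevent this by placing the tries at the end of a long corridor. We use the bound of Carne (1985) and Varopoulos (1985): an irreducible chain $P$ that is reversible with respect to $\mu$ satisfies
$$P^k(x,y)\le2\sqrt{\mu(y)/\mu(x)}\,\exp\big(-\operatorname{dist}(x,y)^2/(2k)\big), \tag{10}$$
where dist is the distance in its transition graph.

**Lemma 10** *Let $X$ be as in Lemma 8 and let $\delta>0$. There are a discounted MDP and a start state such that:*

1. *some policy has cost stochastically dominated by $X+\delta$;*
2. *the cost of every randomized stationary policy dominates a variable $Y$ with at most $n$ positive values and $M_\theta(Y)\ge1/16$.*

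*Proof.* Take the ladder up to the level $D$ at which the plan settles, with no waiting at $D$, and start at level 0. To each level at which the plan tries, attach a path with positions $0,\dots,m$, where position 0 is the level itself. One may move to a neighboring position at cost $m^{-3/2}$. Waiting is possible only at position 0. The tries of the plan are possible only at position $m$, and a failed try stays there. At the other levels one can only wait.

Following the plan costs at most $2nm^{-1/2}$ extra. This proves the first claim for large $m$.

Fix a randomized stationary policy, and for now count costs without discounting. Call a stay at level $d$ *expensive* if it costs at least $v_d/2$, and *cheap* otherwise. An infinite stay is expensive. Given arrival at level $d$, define three probabilities, which sum to one:

- $e_d$, that the stay is expensive;
- $s_d$, that it is cheap and ends with a successful try;
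- $f_d$, that it is cheap and ends with a wait.

A cheap stay that contains a try and ends with a wait makes a round trip of the corridor in at most $T=v_Dm^{3/2}$ moves. This is impossible if some interior move has probability zero. Otherwise, disregarding failed tries, the probability of any sequence of moves is at most its probability under the reflecting birth and death chain $P$ with the same interior probabilities. That chain is reversible. By (10), the round trip has probability at most
$$\sum_{k,l\le T}P^k(0,m)P^l(m,0)\le4T^2e^{-m^2/T}=:\varepsilon .$$
This bound does not depend on the policy. Choose $m$ so large that $n\varepsilon\le1/2$.

Each try succeeds with probability equal to its cost divided by $v_d$. Summing over the tries after which the stay is still cheap gives
$$s_d\le\tfrac12P(\text{the stay contains a try})\le\tfrac12(e_d+s_d+\varepsilon).$$
Hence $1-f_d\le2e_d+\varepsilon$ at levels with a corridor. At the other levels $f_d=1$. Also $f_D=0$, so $\sum_df_0\cdots f_{d-1}(1-f_d)=1$. The numbers $\lambda_d=f_0\cdots f_{d-1}e_d$ therefore satisfy $\sum_d\lambda_d\ge1/4$.

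The first expensive stay occurs at level $d$ with probability $2^{-d}\lambda_d$. Put $Y=v_d/4$ on this event, and $Y=0$ if there is no expensive stay. Then $Y$ has at most $n$ positive values, and $EY^q=4^{-q}\sum_d\lambda_d$. Thus $M_\theta(Y)\ge1/16$.

It remains to restore discounting. There are at most $D$ waits, and every other action before termination has a cost bounded away from zero. So the first $v_D$ units of cost are incurred within a bounded number of steps. For $\gamma$ near 1, independently of the policy, the discounted cost is at least $\frac12\min\{\text{total cost},v_D\}\ge Y$. ∎

## 5 PROOFS OF THE CONVERSE THEOREMS

For $0<\theta<1$, let $X_n$ take the values $2^{\theta j}$, $0\le j\le n$, with $P(X_n\ge2^{\theta j})=2^{-j}$. Direct computation gives
$$H_\theta(X_n)=1+n(1-2^{-\theta}),\qquad M_\theta(X_n)=(1+n/2)^\theta. \tag{11}$$
In particular, $H_\theta/M_\theta$ is unbounded.

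**Proof of Theorem 3.** Statement 3 implies statement 2 by Theorem 2, and statement 2 implies statement 1.

Assume statement 1 with constant $C$. Let $I$ be the set of $\theta\in[0,1]$ with $\varphi(t)\lesssim t^\theta\lesssim\tilde\varphi(t)$ on $(0,1]$. Taking $t=1$ and then $s=1$ in Lemma 6 shows that $I$ is nonempty. There are three cases.

*$I$ contains 0 or 1.* If $1\in I$, then (1) gives $\rho\lesssim M_1=H_1\le\tilde\rho$. If $0\in I$, it gives $\rho\le M_0=H_0\lesssim\tilde\rho$.

*$I$ contains two points $0<\theta_1<\theta_2$.* Choose $\theta$ strictly between them. By (1) and Markov's inequality,
$$\rho(X)\lesssim\int_0^\infty\min\{1,M_\theta(X)/x\}^{\theta_2/\theta}\,dx\lesssim M_\theta(X).$$
Also by (1), $xP(X>x)^{\theta_1}\le c\,\tilde\rho(X)$ for some constant $c$. Hence
$$H_\theta(X)\le\int_0^\infty\min\{1,c\,\tilde\rho(X)/x\}^{\theta/\theta_1}\,dx\lesssim\tilde\rho(X).$$

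*$I=\{\theta\}$ with $0<\theta<1$.* For $0<\theta'<\theta$ we have $\varphi(t)\lesssim t^{\theta'}$. Since $\theta'\notin I$, it follows that $\inf_t\tilde\varphi(t)/t^{\theta'}=0$. Lemma 7 gives $\rho\le CM_{\theta'}$.

For $\theta<\theta'<1$ we have $t^{\theta'}\lesssim\tilde\varphi(t)$, so $\varphi(t)/t^{\theta'}$ is unbounded. Lemma 9 gives $H_{\theta'}\le K_{\theta'}C\tilde\rho$.

Letting $\theta'\to\theta$ for each fixed $X$ yields $\rho\le CM_\theta$ and $H_\theta\le K_\theta C\tilde\rho$. ∎

**Proof of Theorem 4(a).** By (1),
$$M_1\le\rho\le M_1\sup_t\frac{\varphi(t)}t,\qquad \rho\le M_0\le\rho\,\sup_t\frac1{\varphi(t)}.$$
So $\sigma_1$ or $\sigma_0$ attains $c(\rho)$ whenever it is finite.

Conversely, let $C$ be attainable and take $\theta$ from Lemma 6. If $\theta=1$, put $t=1$ in (7). If $\theta=0$, put $s=1$. Either way $C\ge c(\rho)$.

If $0<\theta<1$, then $\varphi(t)\asymp t^\theta$, so $I=\{\theta\}$ in the preceding proof. That proof gives $H_\theta\lesssim\rho\lesssim M_\theta$, contradicting (11). ∎

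**Proof of Theorem 4(b).** Suppose that $c(\rho)=\infty$ and that, for some $C$, every policy from every start state is matched within the factor $C$ by a randomized stationary policy. We derive a contradiction in three steps.

*Step 1: the profile is equivalent to a power.* Fix $s,t\in(0,1]$. Define $r>0$ by $r^2=\varphi(st)/(\varphi(s)\varphi(t))$, and put $\bar r=\max\{r,1/r\}$.

A single decision state offers a sure cost 1, or a cost $1/(r\varphi(t))$ with probability $t$. Both are paid one step later. From the start, a fair coin selects one of two free paths. The first reaches the decision state surely, and the second with probability $s$.

Given the first path, the risk of the gamble is $1/r$ times that of the sure option. Given the second, it is $r$ times that of the sure option. By choosing $\gamma$ near 1 and adjusting the path lengths, we give the better option the same discounted risk $w$ on both paths, up to a factor arbitrarily close to 1.

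A policy that remembers the path has risk at most $2w$, by subadditivity. A stationary policy picks one of the options with probability at least $1/2$. On an event of probability at least $1/4$, its conditional risk is then $\bar rw$. Subadditivity gives $\rho(Z1_B)\ge\rho(Z)/4$ when $B$ is independent of $Z$ and $P(B)\ge1/4$. So the stationary policy has risk at least $\bar rw/4$, and $\bar r\le8C$.

Thus $f(u)=-\ln\varphi(e^{-u})$ satisfies
$$0\le f(u)\le u,\qquad|f(u+u')-f(u)-f(u')|\le2\ln(8C).$$
As in Hyers (1941), telescoping shows that $\lim_k2^{-k}f(2^ku)$ exists, is additive, and is within $2\ln(8C)$ of $f(u)$. Being nonnegative and additive, the limit equals $\theta u$ for some $\theta\in[0,1]$. Hence $\varphi(t)\asymp t^\theta$. Since $c(\rho)=\infty$, we have $0<\theta<1$.

*Step 2: $\rho\asymp H_\theta$.* Put $W(X)=\sup_xxP(X\ge x)^\theta$. By (1), $W\lesssim\rho\lesssim H_\theta$.

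Let $\Gamma_n$ be the supremum of $H_\theta/\rho$ over nonzero variables with at most $n$ positive values. It is finite because $H_\theta\le nW$ on this class. For $Y$ in the class,
$$M_\theta(Y)^q=q\int_0^\infty\big(xP(Y>x)^\theta\big)^{q-1}P(Y>x)^\theta\,dx\le q\,W(Y)^{q-1}H_\theta(Y).$$
Hence $M_\theta(Y)\lesssim\Gamma_n^\theta\rho(Y)$, uniformly in $n$.

Take $X$ in the class with $H_\theta(X)=K_\theta$, and apply Lemma 10 with $\delta=\rho(X)$. Our hypothesis supplies a $Y$ in the class with $M_\theta(Y)\ge1/16$ and $\rho(Y)\le2C\rho(X)$. Therefore $H_\theta(X)/\rho(X)\lesssim\Gamma_n^\theta$.

Taking the supremum gives $\Gamma_n\lesssim\Gamma_n^\theta$. Since $\theta<1$, the $\Gamma_n$ are bounded, and $\rho\asymp H_\theta$.

*Step 3: the hypothesis fails for $H_\theta$.* Let $\gamma=2^{-\theta}$. For $k=1,\dots,n$, a decision state is reached at time $k$ with probability $2^{k-n-1}$. With the remaining probability the process terminates. For $l=1,\dots,n$, action $l$ leads to a cost $2^{\theta l}/\gamma$ one step later with probability $2^{-l}$, and to no cost otherwise.

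Choosing $l=k$ gives discounted cost 1 with probability $n2^{-n-1}$, and 0 otherwise. This policy has $H_\theta=n^\theta2^{-\theta(n+1)}$.

A fixed action $l$ gives cost $2^{\theta(l-k)}$ with probability $2^{k-l-n-1}$, for each $k$. Integrating over the intervals $[2^{\theta(l-k-1)},2^{\theta(l-k)})$ shows that
$$H_\theta\ge n(1-2^{-\theta})\,2^{-\theta(n+1)}.$$
Since $H_\theta$ is concave in the law, the same bound holds for a randomized choice of $l$. The ratio is unbounded in $n$. With Step 2, this contradicts the hypothesis. ∎

**Proof of Theorem 5.** (a) The upper bound is Theorem 2. Conversely, suppose $(\rho,H_\theta)$ is attainable with constant $C$. Lemma 7 gives $\rho\le CM_{\theta'}$ for every $0<\theta'<\theta$, and hence $\rho\le CM_\theta$.

(b) Sufficiency is Theorem 2. For necessity, let $X$ be simple with positive values $x_1<\dots<x_n$. Put $x_0=0$ and $S_k=P(X\ge x_k)$.

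In state $k<n$ one may continue. With probability $S_{k+1}/S_k$ this leads, through a payment of $x_{k+1}-x_k$, to state $k+1$. Otherwise it terminates. State $n$ is terminal, so continuing throughout from state 0 has the law of $X$. In state $k<n$ one may instead settle at the price
$$w_k=(1-\varepsilon)(S_{k+1}/S_k)^\theta(x_{k+1}-x_k+w_{k+1}),\qquad w_n=0 .$$

If $\sigma$ settles at $k+1$, or if $k+1=n$, then continuing at $k$ has $M_\theta=w_k/(1-\varepsilon)>w_k$. By backward induction, (6) with $C=1$ forces $\sigma$ to settle everywhere. Hence $w_0\le\tilde\rho(X)$. As $\varepsilon\to0$, we have $w_0\to H_\theta(X)$.

(c) Write $G=G_i^\pi$ and $h(x)=\max\{1,x\}$. For all $y\ge0$ we have $\int_0^yh^{q-1}\le1-\theta+\theta y^q$. Consequently $\int P(G>x)h(x)^{q-1}dx\le1$. Hölder's inequality gives
$$H_\theta(G)\le\Big(\int_0^RP(G>x)h(x)^{q-1}dx\Big)^\theta\Big(\int_0^R\frac{dx}{h(x)}\Big)^{1-\theta}\le(1+\ln R)^{1-\theta},$$
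and Theorem 2 yields the upper bound.

For the lower bound take $n=\lfloor\log_2R\rfloor$ and $b=K_\theta/H_\theta(X_n)$. Apply Lemma 10 to $X=bX_n$ with $\delta=b$, and divide all costs by $2bM_\theta(X_n)$. The competitor now has $M_\theta\le1$ and cost at most $2^n\le R$. By (11), every randomized stationary policy has
$$M_\theta\ge\frac{H_\theta(X_n)}{32K_\theta M_\theta(X_n)}\ge c_\theta(1+\ln R)^{1-\theta},$$
where $c_\theta>0$ depends only on $\theta$. ∎

## 6 CONCLUSION

Risk in the total cost can be controlled by a model-free algorithm with one parameter and no added state. Power mean $Q$-learning bounds the certainty equivalent of its own policy by the dual certainty equivalent of every competitor. Up to constants, every horizon-free guarantee of the form (6) follows from this one. The use of two criteria is unavoidable except at the mean and the worst case.

The results have limits. Theorem 3 concerns deterministic policies that serve all start states, and it does not claim that the power mean rule has the best constant for every pair of criteria. The lower bounds use discount factors near one and costs of very different sizes. We have not classified pairs of criteria for randomized policies, nor treated risk seeking criteria.
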